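\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Dbl}{\mathsf D}
\newcommand{\RePart}{\operatorname{Re}}
\newcommand{\ImPart}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Identities in the Cayley--Dickson tower]{Polynomial identities in the
Cayley--Dickson tower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 17A45; Secondary 17A20, 17A30, 68W30}
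\keywords{Cayley--Dickson algebras, polynomial identities, flexible quadratic
algebras, Amitsur--Levitzki theorem, identity testing}

\begin{document}

\begin{abstract}
The early Cayley--Dickson doublings lose commutativity, associativity, and
alternativity. This paper determines which multilinear identities survive every
doubling and shows that those lost at the $n$th doubling have degree at least
exponential in $n$. Let $A_n$ be a Cayley--Dickson algebra of dimension $N:=2^n$
over a field of characteristic different from $2$, with nonzero doubling
parameters. Every multilinear identity of $A_n$ in the product and conjugation
whose degree is less than $N^{0.19}$ follows from three axioms: conjugation is an
involution, $x+\bar x$ is central, and $(xy)x=x(yx)$. Since the next doubling
loses an identity of degree $2N$, the multilinear identities of degree at most
$d$ stabilize after $\Theta(\log d)$ doublings. In characteristic zero, the three
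axioms are a basis for all identities common to the tower. Among multilinear
identities built from successive multiplications by variables, the least degree
of one lost at the next doubling is $\Theta(N)$. The exact exponent for arbitrary
multilinear identities, which lies between $0.19$ and $1$, is left open.
\end{abstract}

\maketitle

\section{Introduction}

Let $F$ be a field of characteristic different from $2$, and choose
$\mu_k\in F^\times$ for each $k\ge1$. The Cayley--Dickson tower consists of
$A_0:=F$ and the algebras $A_n:=A_{n-1}\oplus A_{n-1}$ of dimension $N:=2^n$,
where
\[
\overline{(a,b)}:=(\bar a,-b)\,,\qquad
(a,b)(c,d):=(ac+\mu_n\bar d\,b,\;da+b\bar c)\,.
\]
The tower is usually introduced through the laws that it gives up. The
quaternions $A_2$ are not commutative, the octonions $A_3$ are not associative,
and the sedenions $A_4$ are not alternative. Other laws are never given up. As
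Schafer showed in 1954 \cite{Sch54}, every $A_n$ satisfies
\begin{equation}\label{eq:axioms}
\begin{gathered}
\bar{\bar x}=x\ \text{ and }\ \overline{xy}=\bar y\,\bar x\,, \\
x+\bar x\ \text{ commutes and associates with all elements}\,, \\
(xy)x=x(yx)\,.
\end{gathered}
\end{equation}
Two questions arise at once. Does anything beyond the consequences of
\eqref{eq:axioms} survive every doubling? And how complicated are the laws that
are lost after the sedenions?

Earlier work treats low levels or low degrees. The octonion identities of degrees
at most $5$ and $6$ were found by Racine \cite{Rac88} and by Hentzel and Peresi
\cite{HP97}; see \cite{BMP16} for a survey. Individual identities of the whole
tower, such as the Hall identity, are studied in \cite{FS12}. The closest
precedent is due to Bremner and Hentzel \cite{BH01}, who computed the multilinear
identities of the sedenions in degrees at most $5$ and found that all of them
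hold in every flexible quadratic algebra. In these degrees the identities
therefore stabilize at $A_4$. No corresponding result for arbitrary degree
appears to have been published. For matrices, the model statement is the
Amitsur--Levitzki theorem \cite{AL50}, by which the least degree of an identity
of a full matrix algebra of dimension $N$ is $2\sqrt N$.

The starting point here is Lemley's quasilinear multiplication algorithm
\cite{Lem26}. That algorithm passes to the alternating product on imaginary
elements and finds coordinates in which one doubling consists of two copies of
the previous product, coupled through a single extra coordinate. As explained
there, the underlying algebraic structure goes back to Zorn's vector matrices and
to work of Brown and Hopkins. The associated grading modulo $3$ corresponds to an
automorphism of order three found by R.~B.~Brown \cite{Bro67}. This structure is
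not new. The observation made in this paper is that it acts on polynomial
identities: when monomials are drawn as trees, the extra coordinate cuts edges,
and a few doublings reduce an identity to a substantially shorter one.

A \emph{law} of degree $d\ge1$ will mean an equation $f=0$, where $f$ is an
$F$-linear combination of bracketed products in which each of $x_1,\ldots,x_d$
occurs exactly once, possibly conjugated. In characteristic zero, every
polynomial identity without constant term is equivalent by linearization to a set
of laws of no greater degree. A law is \emph{universal} if it holds in every
unital $F$-algebra with a linear conjugation satisfying \eqref{eq:axioms}. It is
an \emph{operator law} if every multiplication in each of its monomials has a
variable or a conjugated variable as one factor. The commutative and associative
laws, the linearized alternative laws, and all multilinear identities between
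left and right multiplication operators are of this kind.

\begin{theorem}\label{thm:intro-main}
Let $F$ be a field of characteristic different from $2$, let all $\mu_k$ be
nonzero, and put $\alpha:=\frac13\log_2\frac32=0.1949\ldots$. The following hold
for every $n\ge0$, with $N=2^n$.
\begin{enumerate}
\item[\textup{(i)}] Every law of degree less than $N^\alpha$ that holds in $A_n$
is universal.
\item[\textup{(ii)}] Every operator law of degree less than $N/512$ that holds in
$A_n$ is universal.
\item[\textup{(iii)}] Some operator law of degree $2N$ holds in $A_n$ and fails
in $A_{n+1}$.
\end{enumerate}
\end{theorem}

Part (iii) is a dimension count, included to show how far the lower bounds (i)
and (ii) can be from the truth. By (ii), it has the optimal order for operator
laws. For arbitrary laws the exponent is not determined, but (i) suffices to
answer the first question completely and to give the order of the stabilization
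level.

\begin{corollary}\label{cor:basis}
Under the hypotheses of Theorem~\ref{thm:intro-main}, a law holds in every $A_n$
if and only if it is universal. If $F$ has characteristic zero, then
\eqref{eq:axioms} is a basis for the identities common to the $A_n$ as unital
algebras with conjugation, and their common identities in the product alone are
exactly those of all flexible quadratic algebras.
\end{corollary}

\begin{corollary}\label{cor:stabilization}
Under the same hypotheses, let $\nu(d)$ be the least $n$ such that every law of
degree at most $d$ holding in $A_n$ holds in the whole tower. Define
$\nu_{\mathrm{op}}(d)$ in the same way using operator laws. Then
\[
\log_2d-1<\nu(d)\le5.13\log_2d+1\,,\qquad
\log_2d-1<\nu_{\mathrm{op}}(d)\le\log_2d+10\,.
\]
\end{corollary}

Thus a law of degree $d$ can be checked for the infinite tower in one algebra of
dimension polynomial in $d$. Together with Lemley's algorithm, this gives a
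randomized identity test over $\Q$ (Corollary~\ref{cor:testing}).

Section~\ref{sec:forests} translates laws into linear relations between forests,
and Section~\ref{sec:doubling} describes the effect of a doubling on such
relations. Section~\ref{sec:recursion} gives the recursion behind part (i), and
Section~\ref{sec:operator} gives the Gray-code construction behind part (ii).
The results above are assembled in Section~\ref{sec:proofs}, and
Section~\ref{sec:outlook} lists what remains open.

\section{Laws and forests}
\label{sec:forests}

Let $A$ be a unital algebra satisfying \eqref{eq:axioms}. Put
$\RePart(x):=(x+\bar x)/2$ and $\ImPart(x):=(x-\bar x)/2$, so that $A=H\oplus V$
with $H:=\RePart(A)$ and $V:=\ImPart(A)$. Then $H$ is a central subring and $V$ is
an $H$-module. For $u,v\in V$, define the $H$-bilinear operations
\[
\langle u,v\rangle:=-\tfrac12(uv+vu)\in H\,,\qquad
u\times v:=\tfrac12(uv-vu)\in V\,,
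\]
so that
\begin{equation}\label{eq:pure-product}
uv=-\langle u,v\rangle+u\times v\,.
\end{equation}
Comparing the $H$-components of $(uv)u$ and $u(vu)$ gives
$\langle u\times v,u\rangle=0$. Hence
\[
\varphi(u,v,w):=\langle u\times v,w\rangle
\]
is alternating. For $A=A_n$, one has $H=F$, and the space $V_n:=\ImPart(A_n)$ has
dimension $N-1$. Its standard basis is orthogonal and consists of vectors $e$
with $\langle e,e\rangle\ne0$.

\begin{definition}\label{def:forest}
A \emph{tree} is a finite tree with at least two leaves in which every other
vertex has degree $3$. A \emph{forest on} a finite set $S$ is a disjoint union of
trees whose leaves are labeled bijectively by $S$. An edge is \emph{interior} if
neither end is a leaf. A tree is a \emph{caterpillar} if all its vertices of
degree $3$ lie on a path between two leaves, called its \emph{ends}. A
\emph{caterpillar forest} is one whose components are caterpillars.
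\end{definition}

Assign a vector $v_i\in V$ to each leaf $i$ of a tree. The two sides of any edge
are rooted binary trees, which describe two monomials $P,Q$ in the product
$\times$. The \emph{value} of the tree is $\langle P,Q\rangle$. The relations
$u\times v=-v\times u$ and $\langle u\times v,w\rangle=\langle u,v\times w\rangle$
show that another choice of edge, or of the order of factors, changes the value
only by a sign independent of $A$ and of the vectors. Fix one choice for each
tree. The value of a forest is the product of the values of its components, and
the empty forest has value $1$. A caterpillar with ends $z,z'$ has value
\begin{equation}\label{eq:caterpillar}
\pm\bigl\langle(\cdots((z\times v_1)\times v_2)\cdots)\times v_k,\;z'\bigr\rangle\,.
\end{equation}

A \emph{relation on} $V$ is a formal $F$-linear combination of forests on one set
$S$ whose value vanishes identically on $V$. Its \emph{support} is the set of
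forests with nonzero coefficient. A set of forests on $S$ is \emph{independent
on} $V$ if it supports no nonzero relation.

\begin{lemma}[Forest expansion]\label{lem:expansion}
For every law $f$ of degree $d$ and every $S\subseteq\{1,\ldots,d\}$, there are
formal linear combinations $a_S$ of forests on $S$ and $b_S$ of forests on
$S\cup\{0\}$ with the following properties.
\begin{enumerate}
\item[\textup{(1)}] If all $a_S$ and $b_S$ are zero, then $f$ is universal.
\item[\textup{(2)}] If $f$ holds in $A_n$, then all $a_S$ and $b_S$ are relations
on $V_n$.
\item[\textup{(3)}] If $f$ is an operator law, then only caterpillar forests
occur.
\end{enumerate}
\end{lemma}

\begin{proof}
In an algebra satisfying \eqref{eq:axioms}, write $x_i=h_i+v_i$ with $h_i\in H$
and $v_i\in V$. Since $H$ is central and fixed by conjugation,
\[
f(x_1,\ldots,x_d)=\sum_S\Bigl(\prod_{i\notin S}h_i\Bigr)f_S\,,
\]
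where $f_S$ is obtained by substituting $v_i$ for $x_i$ when $i\in S$ and $1$
otherwise. Expand $f_S$ using $\bar v_i=-v_i$ and \eqref{eq:pure-product}. Its
$H$-component is the value of a linear combination $a_S$ of forests on $S$. Its
$V$-component is a linear combination of terms $G\cdot P$, where $G$ is a forest
on a subset of $S$ and $P$ is a $\times$-monomial in the remaining variables. The
coefficients do not depend on the algebra.

Replace each $P$ by the tree $\langle P,v_0\rangle$ to obtain $b_S$. Two monomials
give the same tree exactly when they differ by interchanging factors, so $b_S=0$
forces the $V$-component of $f_S$ to vanish. This proves (1). If $f$ holds in
$A_n$, then both components of each $f_S$ vanish, which gives (2).

In an operator monomial, each step multiplies the expression obtained so far by
$1$ or by a single $\pm v_i$. Multiplication by $v_i$ starts a new
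$\times$-monomial, extends the current one by the factor $v_i$, or closes it by
pairing it with $v_i$. All resulting trees have the form \eqref{eq:caterpillar},
which proves (3).
\end{proof}

It remains to prove that forests with few leaves are independent on $V_n$. A
relation is multilinear and so remains a relation after extension of scalars.
Accordingly, $F$ is assumed to be algebraically closed in
Sections~\ref{sec:doubling}--\ref{sec:operator}.

\section{Doubling and cutting}
\label{sec:doubling}

\subsection{Split coordinates}

Call a finite-dimensional space $U$ a \emph{metric algebra} if it carries a
nondegenerate symmetric bilinear form and a bilinear product $\times$ for which
$\varphi(u,v,w):=\langle u\times v,w\rangle$ is alternating. Forests are evaluated
on $U$ as before. Equivalently, up to a fixed sign, one places a copy of $\varphi$
at each vertex of degree $3$ and contracts along the interior edges using the
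inverse of the bilinear form. Direct sums of metric algebras are orthogonal and
carry the componentwise product.

\begin{definition}\label{def:double}
For $\kappa\in F^\times$, let $\Dbl_\kappa(U):=U^+\oplus U^-\oplus F\ell$, where
$U^\pm$ are copies of $U$. Its alternating product and symmetric form are given by
\begin{equation}\label{eq:double}
\begin{gathered}
u^\pm\times v^\pm=\kappa(u\times v)^\mp\,,\qquad
u^+\times v^-=\kappa\langle u,v\rangle\ell\,,\qquad
\ell\times u^\pm=\mp u^\pm\,, \\
\langle u^+,v^-\rangle=\kappa\langle u,v\rangle\,,\qquad
\langle\ell,\ell\rangle=-1\,,\qquad
\langle u^\pm,v^\pm\rangle=\langle\ell,u^\pm\rangle=0\,.
\end{gathered}
\end{equation}
\end{definition}

This is again a metric algebra. It is graded by $\Z/3\Z$, with $U^\pm$ in degree
$\pm1$ and $\ell$ in degree $0$. Up to permutation of the arguments, the only
components of $\varphi$ that can be nonzero are
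\begin{equation}\label{eq:cubic}
\varphi(u^\pm,v^\pm,w^\pm)=\kappa^2\varphi(u,v,w)\,,\qquad
\varphi(\ell,u^+,v^-)=-\kappa\langle u,v\rangle\,.
\end{equation}

The next lemma restates the two-call formula of \cite{Lem26}.

\begin{lemma}[Split form of a doubling]\label{lem:split}
For $n\ge1$, there is an isomorphism of metric algebras
$V_n\cong\Dbl_2(V_{n-1})$.
\end{lemma}

\begin{proof}
Write $\mu:=\mu_n$, and let $X=(u,\gamma+s)$ and $Y=(v,\delta+t)$ with
$u,s,v,t\in V_{n-1}$ and $\gamma,\delta\in F$. Then
$\langle X,Y\rangle=\langle u,v\rangle-\mu(\gamma\delta+\langle s,t\rangle)$, and
\[
\begin{aligned}
X\times Y=\bigl(&u\times v+\mu\,s\times t+\mu(\delta s-\gamma t)\,, \\
&\langle s,v\rangle-\langle t,u\rangle+\delta u-\gamma v-u\times t-s\times v\bigr)\,.
\end{aligned}
\]
For $n\ge2$ the product formula is \cite[Proposition~3.1]{Lem26}, and for $n=1$
both sides vanish. Choose $\rho$ with $\rho^2=\mu$. Substituting
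$u^\pm:=(u,\pm u/\rho)$ and $\ell:=(0,1/\rho)$ gives \eqref{eq:double} with
$\kappa=2$.
\end{proof}

\begin{lemma}[Two independent copies]\label{lem:two-copies}
For $n\ge0$, the algebra $\Dbl_8(V_n\oplus V_n)$ embeds in $V_{n+3}$, preserving
the product and the form.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} three times. For a string $a=a_1a_2a_3$ of signs and
$u\in V_n$, put $u^a:=((u^{a_3})^{a_2})^{a_1}$, and let $-a$ be the opposite
string. Send $\ell$ to the vector $\ell$ of the outermost doubling, and send
\[
(u,u')^+\longmapsto u^{+++}+(u')^{+-+}\,,\qquad
(u,u')^-\longmapsto u^{---}+(u')^{-+-}\,.
\]
By \eqref{eq:double},
\[
u^a\times v^a=8(u\times v)^{-a}\,,\qquad
u^a\times v^{-a}=8a_1\langle u,v\rangle\ell\,,\qquad
\langle u^a,v^{-a}\rangle=8\langle u,v\rangle\,,
\]
and $\ell\times u^a=-a_1u^a$. These are the required rules within each copy of
$V_n$.

Now let $a$ belong to the first copy and $b$ to the second. Since $b\ne-a$, the
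pairing $\langle u^a,v^b\rangle$ vanishes. If $a_1\ne b_1$, the product
$u^a\times v^b$ is a multiple of this pairing and so vanishes too. If $a_1=b_1$,
then $a_2\ne b_2$ and $a_3=b_3$. The product is then a multiple of
$\langle u^{a_3},v^{a_3}\rangle=0$.
\end{proof}

\subsection{The cutting formula}

A \emph{signing} of $S$ is a map $c\colon S\to\{\pm1\}$. A forest on $S$ is
\emph{balanced} for $c$ if the signs in each component sum to $0$ modulo $3$. In
a balanced forest, call an edge \emph{null} if the signs on each of its sides sum
to $0$ modulo $3$. Every other edge has sums $1$ and $-1$ on its two sides, and
is directed away from the side with sum $1$. This is the \emph{$c$-orientation}.
Null edges are interior, and the edge at a leaf $i$ points away from $i$ exactly
when $c(i)=1$.

At a vertex of degree $3$, the sums over the three branches add to $0$ modulo
$3$. Exactly one of the following therefore occurs.
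\begin{enumerate}
\item[\textup{(a)}] No edge is null, and the vertex is a source or a sink.
\item[\textup{(b)}] One edge is null, one is incoming, and one is outgoing.
\item[\textup{(c)}] All three edges are null.
\end{enumerate}
A forest is \emph{$c$-regular} if it is balanced and has no null edge.

To \emph{cut} an interior edge is to delete it and suppress its two endpoints,
which then have degree $2$. If $G$ is balanced and has no vertex of type (c),
then its null edges are pairwise disjoint. In this case let $\partial_cG$ be the
forest on $S$ obtained by cutting all of them. The orientation passes through the
suppressed vertices, so $\partial_cG$ is $c$-regular. Writing $q(G)$ for the
number of components of $G$,
\begin{equation}\label{eq:components}
q(\partial_cG)=q(G)+\#\{\text{null edges of }G\}\,.
\end{equation}

\begin{lemma}[Cutting formula]\label{lem:cutting}
Let $G$ be a forest on $S$, and let $u_i\in U$ for $i\in S$. If $\partial_cG$ is
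defined, then the value of $G$ at the vectors $u_i^{c(i)}\in\Dbl_\kappa(U)$ is
$\lambda$ times the value of $\partial_cG$ at the vectors $u_i$, where
$\lambda\in F^\times$ does not depend on the $u_i$. Otherwise this value is zero.
\end{lemma}

\begin{proof}
By the grading, the monomial on one side of an edge is homogeneous, of degree
equal to the sum of the signs on that side. The form pairs opposite degrees, so
an unbalanced forest has value zero. In a balanced forest, a single homogeneous
component contributes to the contraction along each edge. It is $F\ell$ on a null
edge and a copy of $U$ on any other edge. A vertex of type (c) contributes
$\varphi(\ell,\ell,\ell)=0$.

Suppose that there is no such vertex. By \eqref{eq:cubic}, a vertex of type (a)
contributes $\kappa^2$ times the trilinear form of $U$, and a vertex of type (b)
contributes $\pm\kappa$ times the bilinear form of $U$ on its two directed edges.
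Contraction along a null edge contributes $-1$. Contraction along any other
interior edge is $\kappa^{-1}$ times contraction in $U$, and a two-leaf component
contributes $\kappa$ times the pairing in $U$. Up to a sign and a power of
$\kappa$, the result is the contraction defining $\partial_cG$.
\end{proof}

Thus a signing $c$ turns a relation $R$ on $\Dbl_\kappa(U)$ into a relation
$\partial_cR$ on $U$ that involves only $c$-regular forests. The difficulty is
that different forests may have the same image, so that their terms can cancel.

\begin{lemma}[Prescribing a cut]\label{lem:prescribe}
Every forest $G$ is $c$-regular for some signing $c$. For every interior edge $e$
of $G$, there is also a signing for which $G$ is balanced and $e$ is its only
null edge.
\end{lemma}

\begin{proof}
In the second case, first delete $e$ without suppressing its endpoints. Orient
one edge in each component. Extend this orientation by requiring each vertex of
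degree $3$ to be a source or a sink and each vertex of degree $2$ to have one
incoming and one outgoing edge. This is possible because there are no cycles.

Put $c(i):=1$ if the edge at the leaf $i$ points away from $i$, and $c(i):=-1$
otherwise. One unit of flow along each directed edge, and none along $e$, is
conserved modulo $3$ at every vertex other than a leaf. Hence $G$ is balanced,
and the sum of the signs on one side of an edge is congruent to the flow out of
that side.
\end{proof}

\section{A separator recursion}
\label{sec:recursion}

The recursion cuts a forest into two smaller parts and evaluates them in the two
copies supplied by Lemma~\ref{lem:two-copies}. Call a forest \emph{$L$-split} if
its components can be divided into two groups, possibly empty, each with at most
$L$ leaves. The following is a form of the usual tree-separator argument,
familiar from depth reduction of formulas \cite{Bre74}.

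\begin{lemma}[Separator]\label{lem:separator}
Let $L\ge3$ be an integer. A forest with at most $\lceil3L/2\rceil$ leaves is
$L$-split or becomes $L$-split after one interior edge is cut.
\end{lemma}

\begin{proof}
It may be assumed that there are $L+m$ leaves with $1\le m\le(L+1)/2$. It
suffices to produce a union of components with between $m$ and $L$ leaves.

Suppose first that every component has at most $L$ leaves. If one has at least
$m$ leaves, take it. Otherwise, add components one at a time until the total
reaches $m$. The total is then at most $2m-2\le L$.

Now suppose that some component has more than $L$ leaves. Root it at a leaf, put
$m':=\max(m,2)$, and take a minimal branch not containing the root that has at
least $m'$ leaves. This branch has at most $2m'-2\le L-1$ leaves. The edge above
it therefore has at least two leaves on each side and is interior. Cutting it
gives the required component.
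\end{proof}

Say that a metric algebra $U$ has \emph{property $P(L)$} if, for every set $S$
with $|S|\le L$ and every signing $c$ of $S$, the $c$-regular forests on $S$ are
independent on $U$. The restriction to regular forests is what prevents
cancellation, since comparing an old signing with a new one reveals where a cut
was made.

\begin{proposition}[Recursive step]\label{prop:step}
Let $L\ge3$. If $U$ has property $P(L)$, then $\Dbl_\kappa(U\oplus U)$ has
property $P(\lceil3L/2\rceil)$.
\end{proposition}

\begin{proof}
Let $|S|\le\lceil3L/2\rceil$, and suppose that $R$ is a nonzero relation on
$\Dbl_\kappa(U\oplus U)$ between $c_0$-regular forests on $S$. It suffices to
prove the following two statements, which contradict each other.
\begin{enumerate}
\item[\textup{(1)}] For any signing $c$, a relation on $U\oplus U$ between
$c$-regular forests has no $L$-split forest in its support.
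\item[\textup{(2)}] For some signing $c$, the support of $\partial_cR$ contains
an $L$-split forest.
\end{enumerate}

\emph{Proof of (1).} Suppose that the support contains a forest whose components
divide into groups with leaf sets $X$ and $Y$, where $|X|,|Y|\le L$. Evaluate the
leaves in $X$ in the first copy of $U$ and those in $Y$ in the second. Every tree
meeting both $X$ and $Y$ vanishes. What remains is a nonzero formal combination
of products of a regular forest on $X$ and a regular forest on $Y$, for the
restrictions of $c$. Each of these two families is independent on $U$ by $P(L)$.
Their variables are disjoint, so their products are independent as well, a
contradiction.

\emph{Proof of (2).} The relation $\partial_{c_0}R$ has the same support as $R$.
It may therefore be assumed that no forest in this support is $L$-split. Choose
$G$ in the support with $q(G)$ least. By Lemma~\ref{lem:separator}, cutting some
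interior edge of $G$ gives an $L$-split forest $K$. By Lemma~\ref{lem:prescribe},
there is a signing $c$ for which this is the only null edge, so that
$\partial_cG=K$. It is enough to show that no other forest in the support has
image $K$, for then $K$ has a nonzero coefficient in $\partial_cR$.

Let $G'$ be in the support with $\partial_cG'=K$. Since $q(K)=q(G)+1$ and
$q(G')\ge q(G)$, equation \eqref{eq:components} shows that $G'$ has at most one
null edge. If it had none, then $G'=K$ would be $L$-split. Hence $G'$ has exactly
one null edge $e'$. It is recovered from $K$ by subdividing one edge in each of
two different components and joining the two new vertices.

Compare the $c_0$-orientation of $G'$ with its $c$-orientation on the edges other
than $e'$. A vertex of degree $3$ not on $e'$ is a source or a sink in both
orientations. They therefore agree on all three of its edges or on none. An
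endpoint of $e'$ is a source or a sink for $c_0$ and has type (b) for $c$. The
orientations therefore agree on exactly one of its two other edges. At a leaf
$i$, they agree exactly when $c(i)c_0(i)=1$.

It follows that the function $cc_0$ is constant on the leaves of each component
of $K$, except for the two subdivided components. In each of those, its two level
sets are the two sides of the subdivided edge. An edge of a tree with no vertex
of degree $2$ is determined by the partition of the leaves that it induces. Thus
$K$ and $cc_0$ determine both subdivided edges, and hence determine $G'$. The
same description applies to $G$, so $G'=G$.
\end{proof}

\begin{theorem}[Independence of forests]\label{thm:forests}
Put $L_0:=3$ and $L_{k+1}:=\lceil3L_k/2\rceil$. If $n\ge3k+3$ and $|S|\le L_k$,
then all forests on $S$ are independent on $V_n$.
\end{theorem}

\begin{proof}
There is at most one forest on any set of at most three elements, and its value
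is not identically zero on $V_2$. Thus $V_2$ has property $P(L_0)$. By
Proposition~\ref{prop:step} and Lemma~\ref{lem:two-copies}, induction shows that
$V_{3k+2}$ has property $P(L_k)$.

Since $V_{3k+3}\subseteq V_n$, it suffices to exclude a nonzero relation $R$ on
$V_{3k+3}\cong\Dbl_2(V_{3k+2})$. Choose $G$ in its support with $q(G)$ least, and
choose $c$ for which $G$ is regular. If $G'$ is in the support and
$\partial_cG'=G$, then \eqref{eq:components} shows that $G'$ has no null edge, so
$G'=G$. Hence $\partial_cR$ is a nonzero relation on $V_{3k+2}$ between
$c$-regular forests, contrary to $P(L_k)$.
\end{proof}

\section{Operator laws}
\label{sec:operator}

For caterpillars the recursion can be replaced by a single substitution of basis
vectors. The model is the staircase of matrix units used for the lower bound in
\cite{AL50}, which has a nonzero product in only one order.

\subsection{A basis indexed by words}

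A \emph{line} is a set of three binary words of the form $\{v,v0w,v1w\}$, where
$v$ and $w$ may be empty. The \emph{distance} between two words of equal length
is the number of positions in which they differ.

\begin{lemma}[Word basis]\label{lem:words}
For $n\ge2$, the space $V_n$ has a basis consisting of $\ell$ and vectors
$e_g^+,e_g^-$, where $g$ ranges over the binary words of length at most $n-2$,
with the following properties.
\begin{enumerate}
\item[\textup{(1)}] The pairing $\langle e_g^\varepsilon,e_h^\eta\rangle$ is
nonzero exactly when $g=h$ and $\eta=-\varepsilon$.
\item[\textup{(2)}] For $g\ne h$, the product $e_g^\varepsilon\times e_h^\eta$ is
nonzero exactly when $\eta=\varepsilon$ and some line $\{g,h,k\}$ contains both
words. It is then a multiple of $e_k^{-\varepsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating Lemma~\ref{lem:split} gives a basis $E_a$ indexed by the strings of at
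most $n-1$ signs. Here $E_\varnothing:=\ell$ and $E_{\pm a}:=(E_a)^\pm$, with
$E_a$ taken from the preceding level. Write $a^*$ for the string obtained by
reversing every sign of $a$. By induction from \eqref{eq:double} and
\eqref{eq:cubic}, $\langle E_a,E_b\rangle\ne0$ exactly when $b=a^*$, and
$\varphi(E_a,E_b,E_c)\ne0$ exactly when
\[
\{a,b,c\}=\{p,\;(p,+,r),\;(p,-,r^*)\}
\]
for some strings $p$ and $r$. Two members of such a triple determine the third.
Hence $E_a\times E_b$ is a nonzero multiple of $E_{c^*}$ if there is such a $c$,
and is zero otherwise.

For a nonempty string $a$, write $E_a=e_g^\varepsilon$, where $\varepsilon:=a_1$
and the $i$th letter of $g$ is $0$ if $a_i=a_{i+1}$ and $1$ otherwise. Passing to
$a^*$ changes $\varepsilon$ and preserves $g$. The triples with $p$ nonempty
become the triples of a common sign whose words form a line. Those with $p$ empty
become $\{\ell,e_g^+,e_g^-\}$. Both assertions follow.
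\end{proof}

Two cases of (2) will be used. If $g$ is shorter than $h$, then $g$ must be a
prefix of $h$, and $k$ is obtained from $h$ by changing the letter immediately
after this prefix. If $g$ and $h$ have equal length, then they must have distance
$1$, and $k$ is their longest common prefix.

\subsection{A Gray-code staircase}

Let $n\ge9$, and put $m:=n-9$ and $M:=2^m=N/512$. Let $\beta_1,\ldots,\beta_M$ be
the reflected Gray code of length $m$. It is obtained recursively by listing the
previous code with prefix $0$, and then listing it in reverse order with prefix
$1$. By induction,
\[
\{\beta_i,\beta_{i+1}\}=\{v_i0w_i,\;v_i1w_i\}\qquad(1\le i<M)\,,
\]
where the words $v_i$ are distinct. Writing $k_i$ for the length of $w_i$, the
same induction shows that $k_i=0$ exactly when $i$ is odd, and that
$w_i=10^{k_i-1}$ otherwise.

For $1\le i<M$ and $j\in\{1,2\}$, define the \emph{type} of $(i,j)$ to consist of
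the following data: the number $j$; the letter of $\beta_i$ that follows $v_i$;
and whether $k_i$ is zero, odd, or positive and even. There are at most $12$
types. Assign distinct binary words of length $5$ and even weight to the types,
and call the word $\tau_{i,j}$ assigned to the type of $(i,j)$ its \emph{tag}.
Define words of length $m+7=n-2$ by
\[
\begin{aligned}
g_{i,1}&:=\beta_i\,00\,\tau_{i,1}\,, &\qquad
h_{i,1}&:=\beta_{i+1}\,10\,\tau_{i,1}\,, \\
g_{i,2}&:=\beta_i\,00\,\tau_{i,2}\,, &
h_{i,2}&:=\beta_{i+1}\,01\,\tau_{i,2}\,.
\end{aligned}
\]
Finally, put $\beta_i^{(1)}:=\beta_i$ and $\beta_i^{(2)}:=\beta_i0$.

\begin{lemma}[Staircase]\label{lem:staircase}
These words have the following properties.
\begin{enumerate}
\item[\textup{(1)}] Any two of the words $g_{i,j}$ and $h_{i,j}$ have distance at
least $2$.
\item[\textup{(2)}] Let $I$ be a set of pairs $(i,j)$. If $\sigma$ is a
permutation of $I$ such that $g_p$ and $h_{\sigma(p)}$ have distance $2$ for
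every $p\in I$, then $\sigma$ is the identity.
\item[\textup{(3)}] For a word $u$ of length less than $n-2$, the product
\[
(e_u^+\times e_{g_{i,j}}^+)\times e_{h_{i,j}}^-
\]
is nonzero exactly when $u=\beta_i^{(j)}$ or $u=v_i$. It is then a multiple of
$e_{v_i}^+$ or of $e_{\beta_{i+1}^{(j)}}^+$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Proof of (1).} Different tags have distance at least $2$. For a fixed tag,
the parity of $i$ is fixed, and hence so is the parity of the weight of
$\beta_i$. Two $g$-words with this tag therefore differ in at least two of their
first $m$ letters, as do two $h$-words. A $g$-word and an $h$-word with this tag
differ in at least one of the first $m$ letters and in one of the next two.

\emph{Proof of (2).} A $g$-word and an $h$-word always differ in exactly one of
the positions $m+1$ and $m+2$. If their distance is $2$, they therefore have the
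same tag, and their first $m$ letters have distance $1$. Restrict to one tag and
omit $j$, so that $\beta_i$ and $\beta_{\sigma(i)+1}$ have distance $1$. Count
their positions from the right. Let $b$ be the letter recorded in the type. Then
$\beta_i$ has $b$ in position $k_i+1$, while $\beta_{\sigma(i)+1}$ has $1-b$ in
position $k_{\sigma(i)}+1$.

If $k_i=k_{\sigma(i)}$, the two words differ in this position and agree
elsewhere. Hence $v_i=v_{\sigma(i)}$ and $\sigma(i)=i$.

Otherwise, let $k<k'$ be the two values. They come from the same type, so $k\ge1$
and $k'\ge k+2$. The word belonging to $k'$ has zeros in positions $k$ and $k+1$.
The word belonging to $k$ has a $1$ in position $k$, and so must have a $0$ in
position $k+1$. Consequently $k_i<k_{\sigma(i)}$ if $b=0$, and
$k_i>k_{\sigma(i)}$ if $b=1$.

For a fixed tag, the differences $k_{\sigma(i)}-k_i$ are thus all nonnegative or
all nonpositive. Their sum is zero, so they all vanish and $\sigma$ is the
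identity.

\emph{Proof of (3).} By Lemma~\ref{lem:words}, the first product requires $u$ to
be a prefix of $g_{i,j}$, and it changes the next letter. The resulting word is
not $h_{i,j}$, by (1), and the second product requires it to have distance $1$
from $h_{i,j}$. The words $g_{i,j}$ and $h_{i,j}$ differ exactly in positions
$|v_i|+1$ and $m+j$, counted from the left. Changing position $m+j$ first means
that $u=\beta_i^{(j)}$, and leaves the longest common prefix $v_i$. Changing the
other position first means that $u=v_i$, and leaves the longest common prefix
$\beta_{i+1}^{(j)}$.
\end{proof}

\begin{theorem}[Independence of caterpillar forests]\label{thm:caterpillars}
If $n\ge9$ and $|S|\le N/512$, then the caterpillar forests on $S$ are
independent on $V_n$.
\end{theorem}

\begin{proof}
Suppose that they support a nonzero relation. Choose $G$ in its support with
$q:=q(G)$ least. The proof constructs a substitution on which $G$ is nonzero and
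every other forest with at least $q$ components is zero.

\emph{Padding.} For a component of $G$ with $s$ leaves, put
$r:=\lceil(s-2)/4\rceil$, so that $4r+2\ge s$ and $r+1\le s$. Replace one of its
ends by a left-bracketed $\times$-product of new variables, so that it becomes a
caterpillar with exactly $4r+2$ leaves. Make the same replacements throughout the
relation. This grafts fixed rooted trees onto fixed leaves, so it is injective on
forests and preserves their numbers of components. The result is again a
relation, and the padded forest will still be called $G$. The other terms need no
longer be caterpillar forests, which will not matter.

\emph{The substitution.} Since the numbers $r+1$ sum to at most $M$, the
components can be given pairwise disjoint intervals $[a,b]\subseteq\{1,\ldots,M\}$
with $b-a=r$. For $i\in[a,b]$, put $j_i:=1$ if $i-a$ is even and $j_i:=2$
otherwise. Assign $e_{\beta_a^{(1)}}^+$ to one end of the component, its
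\emph{start}, and $e_{\beta_b^{(j_b)}}^-$ to the other, its \emph{finish}. Reading
from the start, assign to the $4r$ remaining leaves the vectors
\[
e_{g_{i,j_i}}^+,\quad e_{h_{i,j_i}}^-,\quad
e_{g_{i,j_{i+1}}}^+,\quad e_{h_{i,j_{i+1}}}^-
\qquad(i=a,\ldots,b-1)\,.
\]
Call these the \emph{middle} leaves. By Lemma~\ref{lem:staircase}(3), the four
leaves with index $i$ carry the word $\beta_i^{(j_i)}$ through $v_i$ to
$\beta_{i+1}^{(j_{i+1})}$. By \eqref{eq:caterpillar} and
Lemma~\ref{lem:words}(1), the value of $G$ is nonzero.

\emph{The shape of a surviving forest.} Let $G'$ have at least $q$ components and
a nonzero value. By Lemmas~\ref{lem:words} and~\ref{lem:staircase}(1), any two
middle leaves have zero product and zero pairing. A middle leaf is also
orthogonal to every start and finish. A component containing at most one start or
finish would therefore have value zero, as one sees by rooting it at that leaf,
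or at any leaf if there is none.

There are $2q$ starts and finishes in all, so each component of $G'$ contains
exactly two. A branch off the path between them contains only middle leaves, and
hence consists of a single leaf. Each component is thus a caterpillar with those
two ends.

\emph{The pairing of the middle leaves.} Evaluate a component of $G'$ from one
end, as in \eqref{eq:caterpillar}. Call a word \emph{long} if it has length $n-2$
and \emph{short} otherwise. The initial word is short. Multiplying by a middle
leaf changes a short word into a long word at distance $1$ from the word of that
leaf. By Lemma~\ref{lem:staircase}(1), this is not the word of any middle leaf.
The next middle leaf must be at distance $1$ from it, and changes it into a short
word. At each step the leaf must have the current sign, and the sign then changes.

The word of the other end is short. Hence the number of middle leaves is even,
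and the two ends have opposite signs, so that one is a start and the other is a
finish. Read from the start, the middle leaves fall into consecutive pairs
$e_{g_p}^+,e_{h_{p'}}^-$ whose words have distance $2$. These pairs, over all
components, use every middle leaf once. Lemma~\ref{lem:staircase}(2) now gives
$p'=p$ for every pair.

\emph{The order of the pairs.} Follow a component of $G'$ from the start
belonging to an interval $[a,b]$. By Lemma~\ref{lem:staircase}(3), only the pair
$(i,j)$ can follow the word $\beta_i^{(j)}$, and it produces $v_i$. Only the pairs
$(i,1)$ and $(i,2)$ can follow $v_i$, and one of them has just been used. The
order is therefore the one in $G$.

Since the intervals are disjoint, none of the words reached before
$\beta_b^{(j_b)}$ is the word of a finish. The component cannot continue beyond
this word, because no pair with index $b$ has been assigned. It is thus a
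component of $G$, and so $G'=G$.

The value of the relation is now a nonzero multiple of the coefficient of $G$,
which is a contradiction.
\end{proof}

\section{Proof of the main theorem and consequences}
\label{sec:proofs}

The field $F$ is again arbitrary of characteristic different from $2$. As noted
in Section~\ref{sec:forests}, Theorems~\ref{thm:forests}
and~\ref{thm:caterpillars} remain valid.

\begin{proof}[Proof of Theorem~\ref{thm:intro-main}]
By Lemma~\ref{lem:expansion}, a law of degree $d$ holding in $A_n$ is universal
whenever the forests on sets of at most $d+1$ elements are independent on $V_n$.
For an operator law, independence of the caterpillar forests suffices.

(i) Suppose that $n\ge3$, and put $k:=\lfloor n/3\rfloor-1$. Then
\[
L_k\ge3(3/2)^k\ge3(3/2)^{(n-5)/3}\ge(3/2)^{n/3}=N^\alpha\,.
\]
Thus $d<N^\alpha$ implies $d+1\le L_k$, and Theorem~\ref{thm:forests} applies.
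If $n\le2$, then $d<N^\alpha$ forces $d=1$ and $n\ge1$. The only forests involved
are then the empty forest and a single pairing, both of which are nonzero.

(ii) If $1\le d<N/512$, then $n\ge10$ and $d+1\le N/512$. Apply
Theorem~\ref{thm:caterpillars}.

(iii) Consider the Gram determinant
\begin{equation}\label{eq:gram}
\det\bigl(\langle\ImPart(x_i),\ImPart(y_j)\rangle\bigr)_{1\le i,j\le N}\,.
\end{equation}
It vanishes on $A_n$, because $\dim V_n=N-1$. It does not vanish on $A_{n+1}$, as
one sees by taking $x_i=y_i$ to be $N$ distinct standard basis vectors of
$V_{n+1}$. For a scalar $s$,
\[
s\,\langle\ImPart(x),\ImPart(y)\rangle
=-\RePart\bigl((s\ImPart(x))\ImPart(y)\bigr)\,,
\]
and the conjugate of an operator monomial is again an operator monomial.
Iterating this formula writes \eqref{eq:gram} as an operator law of degree $2N$.
\end{proof}

\begin{remark}[Identities without conjugation]\label{rem:no-conjugation}
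For $n\ge1$, replace each variable in \eqref{eq:gram} by a commutator of two new
variables. Commutators are imaginary, and the pairing of imaginary elements is
$-\frac12(uv+vu)$, so conjugation disappears. By \eqref{eq:double}, commutators
span $V_{n+1}$. This gives a law of degree $4N$ in the product alone that holds
in $A_n$ and fails in $A_{n+1}$. The laws without conjugation therefore also
stabilize after $\Theta(\log d)$ doublings.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:basis}]
Universal laws hold in every $A_n$, and the converse follows from
Theorem~\ref{thm:intro-main}(i) by taking $n$ large. In characteristic zero,
linearization extends this to all identities. Every flexible quadratic algebra
satisfies \eqref{eq:axioms} with its standard conjugation \cite{Osb62}, and every
$A_n$ is flexible and quadratic. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stabilization}]
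By Theorem~\ref{thm:intro-main}(iii), a level $n$ with $2^{n+1}\le d$ has neither
stabilization property, which gives the lower bounds. For the upper bounds, apply
(i) with $n=\lfloor\alpha^{-1}\log_2d\rfloor+1$, noting that $\alpha^{-1}<5.13$,
and apply (ii) with $n=\lfloor\log_2d\rfloor+10$.
\end{proof}

The next consequence is the direct analogue of the Amitsur--Levitzki theorem.
Write $\mathsf L_x$ for left multiplication by $x$. In a full matrix algebra of
dimension $N$, these operators satisfy an identity of degree $2\sqrt N$. In the
tower, the degree must be a fixed fraction of the dimension.

\begin{corollary}[Left multiplications]\label{cor:left}
For $n\ge1$, let $k$ be the least degree of a nonzero multilinear associative
polynomial $p$ such that $p(\mathsf L_{x_1},\ldots,\mathsf L_{x_k})=0$ for all
$x_i\in A_n$. Then $N/512-1\le k\le N$.
\end{corollary}

\begin{proof}
Expand $\langle\ImPart(p(\mathsf L_{x_1},\ldots,\mathsf L_{x_k})y),z\rangle$ on
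imaginary arguments. Each monomial of $p$ contributes one connected caterpillar,
with ends $y$ and $z$, and different monomials contribute different
caterpillars. This gives a nonzero relation between caterpillar forests with
$k+2$ leaves. Theorem~\ref{thm:caterpillars} gives the lower bound for $n\ge9$,
and it is trivial otherwise.

For the upper bound, the standard polynomial
$\sum_\pi\sgn(\pi)\mathsf L_{x_{\pi(1)}}\cdots\mathsf L_{x_{\pi(N)}}$ is
alternating in $N$ arguments. It is therefore determined by its value on one
basis of $A_n$, which may be chosen to contain $1$. A standard polynomial of even
degree vanishes when one of its arguments is the identity operator.
\end{proof}

Bogdanov and Wee \cite{BW05} used the absence of short matrix identities to test
noncommutative polynomials by random evaluation. The same method now applies to
the tower.

\begin{corollary}[Identity testing]\label{cor:testing}
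Let $F=\Q$, and let $f$ be a nonassociative polynomial with conjugation, of
degree at most $d$, given by a straight-line program with $s$ additions, scalar
multiplications, products, and conjugations. Whether $f$ vanishes on the whole
tower can be decided by a randomized algorithm using $O(s\,d^{5.13})$ arithmetic
operations in $\Q$, with one-sided error probability at most $1/2$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:basis}, the answer does not depend on the nonzero
parameters, so take all $\mu_k=-1$. Choose $n$ with
$d^{1/\alpha}<N\le2d^{1/\alpha}$. By linearization and
Theorem~\ref{thm:intro-main}(i), it suffices to test $f$ in $A_n$.

The coordinates of $f$ are commutative polynomials of degree at most $d$ in the
coordinates of its arguments. Choose the latter independently and uniformly from
$\{1,\ldots,2d\}$. A nonzero polynomial of degree at most $d$ vanishes at such a
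point with probability at most $1/2$ \cite{Sch80}. By
\cite[Theorem~1.1]{Lem26}, applied with the coefficient algebra $\Q(\sqrt{-1})$,
a product in $A_n$ takes $O(N\log N)$ rational operations. Since
$\alpha^{-1}<5.13$, the stated bound follows.
\end{proof}

\section{Outlook and future work}
\label{sec:outlook}

The exponent for arbitrary laws has not been determined. The shortest law lost
in passing from $A_n$ to $A_{n+1}$ has degree between $N^\alpha$ and $2N$, and
there is no reason to expect $\alpha$ to be optimal. By
Theorem~\ref{thm:caterpillars}, a lost law of degree $o(N)$ would have to involve
trees that are not caterpillars. The obstacle to extending that theorem is that
the substitutions needed for highly branched trees tend to give several subtrees
proportional values. Interchanging those subtrees gives other surviving trees,
whose coefficients may cancel.

Two further questions are left open. Corollary~\ref{cor:basis} gives a finite
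basis when conjugation is available, but it does not give one for the identities
in the product alone. Also, the bounds here are weak at small $n$. In particular,
they do not identify the shortest law of the sedenions that fails in dimension
$32$.

\section{Statements and disclosures}

This paper was written by an AI model. No proof in it relies on a computer
calculation.

\end{document}
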